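# Bin Packing with Geometric Constraints and a Small Capacity Slack: Approximation Schemes for Polygons and Circles, Hardness for the Quarter-Circle

Claude

*Autonomous unpublished manuscript*

Weighted points in the plane are to be packed into as few unit-capacity bins as possible, and the points of each bin must fit in a translate of a fixed convex figure. We show that, when the figure is a polygon or a circle, a randomized polynomial-time algorithm comes within any fixed factor $1+\epsilon$ of the minimum, provided that bins may be filled to $1+\epsilon$. The figure is not enlarged, and the weights may be vectors of any fixed dimension. If the weights come from a fixed finite set, no overfilling is needed. We then show that these results do not extend to all convex figures. For the quarter-circle there is no such scheme unless $NP=RP$, even for a fixed finite set of scalar weights and points in a bounded region.

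---

BIN PACKING asks for a partition of weighted items into the fewest groups of weight at most 1. Chandra, Hirschberg and Wong [6] added a geometric condition in order to model the assignment of stations to nearby processors. We are given $n$ points in the plane, with nonzero weight vectors in $[0,1]^s$. A convex figure $G$ is fixed, and a set of points may form a bin if

(i) it lies in a translate of $G$, and

(ii) its total weight is at most 1 in each component.

Let $M$ denote the minimum number of bins. All data are rational, and figures include their interiors and boundaries.

For squares, reference 6 gives a heuristic using at most $(s+2.8)M$ bins. For circles and $s=1$ it obtains $6M$. It asks for better algorithms, and suggests that the real difficulty lies in allocating points to figures.

Each condition is by now well understood on its own. For (i) alone there is the approximation scheme of Hochbaum and Maass [13]. For (ii) alone and fixed $s$, one can find a packing into $M$ bins of capacity $1+\epsilon$ [7]. For the two together, Berman, Karpinski and Lingas [4] give a reduction which, with [13], yields the ratio $2.357+\epsilon$ for $s=1$ and exact capacities. Other work allows the figures to grow [3], or treats related matching problems on point sets without dense clusters [2].

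The closest result to ours is the scheme of Ghasemi and Razzazi [11] for unit balls and *equal* weights. With equal weights, a crowded region can be cut into small cells at a cost of one bin per cell. This fails already for the two weights 0.6 and 0.4. Every point may need a partner from another cell, and then the exact positions of almost all the figures matter.

We prove three results.

- If $G$ is a convex polygon or a circle, and the weights come from a fixed finite set, there is a randomized polynomial-time approximation scheme (Theorem 1).
- For the same figures, fixed $s$ and arbitrary weights, a randomized polynomial-time algorithm finds at most $(1+\epsilon)M$ bins of capacity $1+\epsilon$ (Theorem 2).
- Both statements fail for the quarter-circle unless $NP=RP$ (Theorem 3).

For squares and circles, neither $\epsilon$ in Theorem 2 can be dropped unless $NP=RP$. With exact capacities, any ratio below 3/2 would solve the partition problem. With negligible weights, finding $M$ is already $NP$-hard [10]. Theorem 3 shows that approximability depends on the shape of the figure in a delicate way, since the quarter-circle is the intersection of a square and a circle.

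## 1. THE ALGORITHM

In Sections 1 and 2, $G$ is a convex polygon or a circle containing the origin, and the weights come from a fixed finite set $W$. A bin then holds at most $K$ points for some constant $K$. Thus $M\ge n/K$, and it suffices to waste $O(\epsilon n)$ bins. We call any nonempty set satisfying (i) and (ii) a *bin*. There are polynomially many, and for each bin $e$ we fix a translate $G_e$ containing it.

As in [13], lay down a randomly shifted grid of squares of large side $R$. A given bin is cut, into at most four pieces, with probability $O(1/R)$. Treating the squares separately therefore costs a factor $1+O(1/R)$ in expectation. We assume from now on that all points lie in one square.

The algorithm solves a linear program and exchanges points between its bins wherever there is much freedom to do so. It then collects the pairs that remain strongly attached to each other into small blocks, and rounds the blocks independently. Put $L=\lceil 1/\epsilon\rceil$. The constants $\ell,\eta_j,\theta_i$ are fixed in the proof of Theorem 1.

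**(i) Linear program.** Minimize $\sum_e x_e$ over $x\ge0$, subject to the following condition. For every set $Q$ of at most $\ell$ points there is a random partition of $Q$ in which each nonempty $S\subseteq Q$ is a part with probability $\sum_{e\cap Q=S}x_e$.

This is a program of polynomial size, of the Sherali–Adams kind [17]. Its value is at most $M$, and $\sum_{e\ni a}x_e=1$ for every point $a$.

**(ii) Walks.** A *slot* is a pair $\sigma=(a,e)$ with $a\in e$ and $x_e>0$. Write $x_\sigma=x_e$, so that $\sum x_\sigma=n$. Draw an arc from $(a,e)$ to $(b,f)$ if $a$ and $b$ have the same weight and $a\in G_f$. Loops are included.

An *$\eta$-flow* assigns nonnegative values to the walks with $L$ arcs. Counting multiplicities, it may load a slot $\sigma$ by at most $x_\sigma$, and an arc $\sigma\tau$ by at most $\eta x_\sigma x_\tau$.

Let $\eta_1\ge\cdots\ge\eta_{L+1}>0$. Greedily build a maximal $\eta_{L+1}$-flow, extend it to a maximal $\eta_L$-flow, and so on. One of the $L$ extensions, say from $\zeta=\eta_{j+1}$ to $\eta=\eta_j$, adds at most $\epsilon n$ to the total load of the slots. Let $y_\sigma$ and $\varphi_{\sigma\tau}$ be the slot and arc loads of the $\zeta$-flow. Let $U$ be the set of slots not saturated by the $\eta$-flow.

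**(iii) Blocks.** For points $a\ne b$ put
$$w(a,b)=\sum\{x_e:\ (a,e)\in U,\ (b,e)\in U\}.$$
The total of $w$ is at most $Kn$. Given $\theta_1>\cdots>\theta_{L+1}>0$, choose $\theta=\theta_i$ and $\theta'=\theta_{i+1}$ so that the pairs with $\theta'\le w<\theta$ contribute at most $K\epsilon n$ to this total. Call a pair *heavy* if $w\ge\theta$. Using Lemma 3, partition the points into *blocks* of at most $B$ points, separating few heavy pairs.

**(iv) Exchange.** Alter a bin $e$ at random, treating its slots $\tau$ independently. With probability $1-y_\tau/x_\tau$ the point of $\tau$ is *kept*. With probability $\varphi_{\sigma\tau}/x_\tau$ it is *replaced* by the point of $\sigma$. Otherwise the slot is left empty. Declare the outcome *void* if

(a) a replacement lies in the same block as the occupant of another slot,

(b) a kept slot is outside $U$, or

(c) two kept points lie in different blocks and have $w\ge\theta'$.

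Any other nonempty outcome is a bin, since it lies in $G_e$ and weighs no more than $e$. For each bin $g$ compute
$$x'_g=\sum_e x_e\Pr[\text{the outcome for } e \text{ is } g \text{ and is not void}].$$

**(v) Rounding.** Convert $x'$ into a packing by Lemma 5.

## 2. ANALYSIS OF THE ALGORITHM

The shape of $G$ enters the analysis only through the first lemma.

DEFINITION. *An $r$-separated graph is a finite bipartite graph whose nodes, "points" $a$ and "centers" $c$, are placed in the plane. Its edges have $r$ colors. For edges $ac$ and $a'c'$ of the same color, $a\in G+c'$ holds if and only if they are the same edge.*

Such a graph has degree at most $r$, and its subgraphs are again $r$-separated.

LEMMA 1. *Let $G$ be a convex polygon or a circle. For all $R,r,\epsilon$ there is a $B$ such that every nonempty $r$-separated graph in a square of side $R$ has a nonempty set $S$ of at most $B$ nodes with at most $\epsilon|S|$ edges leaving it.*

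*Proof.* A finite family of sets in $\mathbb R^d$ has *density* at most $\Delta$ if every ball meets at most $\Delta$ sets whose diameter is at least its own. We use the following fact from Har-Peled and Quanrud [12].

(S) Removing a suitable $\epsilon'$ fraction of such a family leaves an intersection graph whose components have size bounded in terms of $d,\Delta,\epsilon'$.

Cut the square into cells of small constant diameter $\rho$. Refine the color of each edge by the cells of its two ends. The number of colors remains bounded.

*Polygons.* Fix a color. All differences $a-c'$ between its points and centers lie within $2\rho$ of one point of $G$. If $\rho$ is small, $G$ agrees on this neighborhood with the wedge at one of its vertices $v$. Hence there are independent linear forms $f,g$ such that $a\in G+c'$ is equivalent to
$$f(a-v)\le f(c'),\qquad g(a-v)\le g(c').$$

Associate with the edge $ac$ the segment from $a-v$ to $c$. Two segments of this color have disjoint $f$-projections. Otherwise $f(a-v)\le f(c')$ and $f(a'-v)\le f(c)$. By symmetry we may assume $g(c)\le g(c')$, and then $a\in G+c'$, which is forbidden. The $g$-projections are disjoint for the same reason. Each segment has one projection of length comparable to its own, so the segments have bounded density.

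Let $v_1,\dots,v_m$ be the vertices of $G$, and let $e_j$ be the unit vectors of $\mathbb Z^m$. For each node $z$ and each $k\in\mathbb Z^m$, place a copy $(z,k)$ at $z-\sum k_jv_j$. An edge $ac$ whose color uses $v_j$ is lifted to the edges joining $(c,k)$ and $(a,k+e_j)$. These are drawn as translates of its segment.

Restrict $k$ to $\{1,\dots,D\}^m$. If there are $\nu$ nodes, this cuts $O(\nu D^{m-1})$ lifted edges. The lifted edges inside the box have density bounded in terms of $D$. By (S), the $\nu D^m$ copies split into pieces of bounded size, with $O(\epsilon'+1/D)\nu D^m$ lifted edges leaving the pieces in all. For suitable $D$ and $\epsilon'$, some piece $P$ has at most $\epsilon|P|$ lifted edges leaving it.

Let $F(z)$ be the number of copies of $z$ in $P$. The lifts of $ac$ match the copies of $a$ with those of $c$, so at least $|F(a)-F(c)|$ of them leave $P$. Therefore
$$\sum_{ac}|F(a)-F(c)|\le\epsilon\sum_zF(z).$$
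One of the nonempty sets $\{z:F(z)\ge t\}$, $t=1,2,\dots$, is then the required $S$.

*Circles.* Let the radius be 1. Associate with each edge a line through its ends. For every node $z$ and every two edges at $z$, turn the first line into the second about $z$, through the smaller angle. This traces a curve in the space of lines. The lines meeting our square form a compact piece of a surface, which we embed smoothly in $\mathbb R^4$.

It suffices to show that these curves have bounded density. Indeed, there are at most $r^2$ curves per node. Apply (S), and delete the two edges belonging to each removed curve. Curves with a common edge intersect, so the remaining graph has components of bounded size. For small $\epsilon'$ one of them is the required $S$.

Group the curves by the colors of their two edges and by the kind of node $z$. There are boundedly many groups, so consider one with at least two members. It has nodes $z_i$ in one cell, first neighbors $p_i$ in one cell, and second neighbors $q_i$ in one cell. Each of the inequalities $|z_i-p_j|\le1$ and $|z_i-q_j|\le1$ holds exactly when $i=j$. All these distances are therefore $1+O(\rho)$. For $i\ne j$,
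$$0<|z_j-p_i|^2-|z_i-p_i|^2=\langle z_j-z_i,\ z_i+z_j-2p_i\rangle .$$
The same holds with $i$ and $j$ exchanged. Hence $z_j-z_i$ is perpendicular to $p_i-z_i$ up to an angle $O(\rho)$, and likewise to $q_i-z_i$.

Choose coordinates with the $z_i$ near the origin and the $p_i$ near $(0,1)$. Then
$$\text{every chord } z_iz_j \text{ has slope } O(\rho), \tag{1}$$
and the $q_i$ are within $O(\rho)$ of $(0,1)$ or of $(0,-1)$. All lines concerned are nearly vertical. We describe a line by its abscissa as an affine function of the height. Up to constant factors, the distance between two lines is the distance between their coefficient vectors.

Suppose first that the $q_i$ are near $(0,1)$. The paths $p_iz_iq_i$ are pairwise disjoint. For example, if $z_ip_i$ met $z_jq_j$, we would have
$$2<|z_i-q_j|+|z_j-p_i|\le|z_i-p_i|+|z_j-q_j|\le2.$$
Let $I_i$ be the interval between the two legs of path $i$ at height $1/2$. If a leg of path $j$ met $I_i$, then following it downward would place $z_j$ in the triangle spanned by $z_i$ and $I_i$, contrary to (1). Thus the $I_i$ are disjoint. Evaluation at height $1/2$ is a Lipschitz map taking curve $i$ onto $I_i$, and the curve has diameter $O(|I_i|)$. Bounded density follows.

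Suppose next that the $q_i$ are near $(0,-1)$. Move $p_i$ and $q_i$ directly away from $z_i$ until they are at distance 1 from it. Their distances from the other $z_j$ only grow. Now
$$p_i=z_i+(\sin\beta_i,\cos\beta_i),\qquad q_i=z_i+(\sin\beta'_i,-\cos\beta'_i),$$
and curve $i$ has diameter comparable to $|\beta_i+\beta'_i|$. The segment from $z_i$ to $(p_i+q_i)/2$ lies in both unit circles about $p_i$ and $q_i$. Its horizontal projection $J_i$ also has length comparable to $|\beta_i+\beta_i'|$. No other $z_j$ has its abscissa in $J_i$. If it were on or above the segment it would lie in the upper circle, and if below, in the lower one.

Consider the curves of diameter at least $\delta$ that meet a ball of diameter $\delta$. Their nodes $z_i$ lie within $O(\delta)$ of one nearly vertical line. By (1), their abscissas lie in an interval of length $O(\delta)$. These abscissas are distinct, and each has beside it an interval of length $\Omega(\delta)$ containing no other. Hence there are $O(1)$ such curves. ∎

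LEMMA 2.

(i) *The inflow and the outflow of $\varphi$ at a slot $\sigma$ are each at most $y_\sigma$, and $\sum\varphi_{\sigma\tau}\ge\sum y_\sigma-\epsilon n$.*

(ii) $\sum_{\sigma\notin U}(x_\sigma-y_\sigma)\le\epsilon n$.

(iii) *The set $U$ splits into $L$ levels such that the sum of $x_\sigma x_\tau$ over all arcs within levels is at most $n/\eta$.*

*Proof.* Part (i) holds because a walk has $L$ arcs and $L+1$ slots. Part (ii) follows from the choice of $\zeta$ and $\eta$.

For (iii) we use the Gallai–Roy coloring argument. By maximality of the $\eta$-flow, no walk with $L$ arcs stays in $U$ and uses only unsaturated arcs. Define the level of a slot as the length of the longest walk in $U$ that starts there and uses only unsaturated arcs. Every arc within a level is then saturated, so it carries $\eta x_\sigma x_\tau$. The total load of all arcs is at most $n$. ∎

LEMMA 3. *For a constant $B=B(\eta,\theta)$, one can find in randomized polynomial time blocks of at most $B$ points that separate at most $2\epsilon n$ heavy pairs in expectation.*

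*Proof.* There are at most $Kn/\theta$ heavy pairs. For each heavy pair $\{a,b\}$, independently choose a bin $e$ contributing to $w(a,b)$, with probability $x_e/w(a,b)\le x_e/\theta$. Create a new center $c$ with $G+c=G_e$, and join it to $a$ and $b$. These two edges stand for the slots $(a,e)$ and $(b,e)$.

Say that two distinct edges *conflict* if their slots are in the same level and are joined by an arc in either direction. The expected number of edges standing for $\sigma$ is at most $Kx_\sigma/\theta$. By independence and Lemma 2(iii), the expected number of conflicts is at most $Cn$, where
$$C=K^2/(\theta^2\eta)+K/\theta .$$
The last term counts conflicts between the two edges of one pair.

Abandon every pair having an edge in more than $2C/\epsilon$ conflicts. This loses at most $\epsilon n$ pairs in expectation. Color the remaining edges greedily so that conflicting edges differ, and refine the colors by level and by weight. The result is an $r$-separated graph for a constant $r$.

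Apply Lemma 1 with $\epsilon/(1+K/\theta)$ in place of $\epsilon$. Find the set $S$ by exhaustive search, make its points a block, remove $S$, and repeat. At most $\epsilon n$ edges are cut. ∎

The *traces* of a bin are its nonempty intersections with the blocks. Let $x'(S)$ be the total value of the bins that have $S$ as a trace.

LEMMA 4. *Suppose $\zeta\le\theta'\le\epsilon/B$ and $B\le\ell$. Then:*

(i) *$\sum x'_g\le M$, and $\sum|g|x'_g\ge n-O(\epsilon n)$ in expectation.*

(ii) *Two points in different blocks lie together in bins of total value at most $3K\theta'$.*

(iii) *Each block has a random partition into bins in which each nonempty subset $S$ is a part with probability $\pi(S)\ge x'(S)$.*

*Proof.* A given slot $\tau$ receives a given point $a$ as replacement with probability
$$\sum_{\sigma\text{ at }a}\varphi_{\sigma\tau}/x_\tau\le\zeta. \tag{2}$$

(i) The first bound is immediate. By Lemma 2(i), the occupied slots of all outcomes have total value at least $n-\epsilon n$. By (2), outcomes void for reason (a) have value at most $K^2B\zeta n\le K^2\epsilon n$. By Lemma 2(ii), those void for reason (b) have value at most $\epsilon n$. The other void outcomes have value at most the sum of $w$ over separated pairs with $w\ge\theta'$. Since $w\le1$, step (iii) and Lemma 3 bound the expectation of this sum by $(K+2)\epsilon n$. Each outcome has at most $K$ points.

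(ii) Outcomes that are not void and keep both points contribute less than $\theta'$. By Lemma 2(i), the total value with which a point $b$ occupies slots is at most 1. By (2) and independence, outcomes containing $b$, with $a$ as a replacement, contribute at most $K\zeta$. The same holds with $a$ and $b$ exchanged.

(iii) Draw a partition of the block $Q$ from the linear program. For each part $S$, choose a bin $e$ with $e\cap Q=S$, with probability proportional to $x_e$. Every bin $e$ meeting $Q$ is thus chosen with probability $x_e$. Decide which points of $S$ are kept, as in step (iv), and split off the others as singletons.

In an outcome that is not void, a trace is either the set of kept points in its block or a single replacement. Traces of the first kind occur in our partition with at least the required probability. A point $a$ is split off with probability $\sum_{\sigma\text{ at }a}y_\sigma$, and by Lemma 2(i) this is at least its total value as a replacement. ∎

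To round $x'$ we use a form of the Frankl–Rödl–Pippenger theorem due to Kahn [14]. The appendix recalls the algorithm.

(K) For all $K$ and $\epsilon$ there is a $\beta>0$ with the following property. Let $t$ be a fractional cover of $m$ vertices by sets of size at most $K$, in which the sets containing any two given vertices have total value at most $\beta$. Then a cover of expected size at most $\sum t_g+O(\epsilon m)$ can be found in randomized polynomial time.

LEMMA 5. *There is an $\alpha=\alpha(B)>0$ such that, if $x'$ satisfies Lemma 4(iii), and Lemma 4(ii) with the bound $\alpha$, one can find a packing whose expected number of bins is at most*
$$\sum x'_g+\Big(n-\sum|g|x'_g\Big)+O(\epsilon n). \tag{3}$$

*Proof.* Put $\pi_0=\epsilon2^{-B}$. Delete all bins having a trace $S$ with $\pi(S)<\pi_0$. Their total value is at most $\epsilon n$, so (3) changes by $O(\epsilon n)$.

Draw the partitions of the blocks independently, and regard their parts as vertices. If all traces of a bin $g$ are parts, regard $g$ as the set of these vertices and give it the value
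$$t_g=x'_g\Big/\prod_{S\text{ a trace of }g}\pi(S).$$
Otherwise put $t_g=0$. Then $\mathbb E\,t_g=x'_g$, and any two vertices share value at most $\alpha\pi_0^{-K}$.

Condition on $S$ being a part, and let $D(S)$ be the total value covering it. Its mean is $x'(S)/\pi(S)\le1$. Terms $t_g$ and $t_h$ of $D(S)$ are independent unless $g$ and $h$ meet a common block other than that of $S$. For fixed $g$, such bins $h$ have total $x'$-value at most $KB\alpha$. The variance of $D(S)$ is therefore at most $KB\alpha\pi_0^{-2K}$. Choose $\alpha$ so that this is at most $\epsilon^2$ and $\alpha\pi_0^{-K}\le\beta$.

Complete $t$ to a fractional cover by using each part $S$ as a bin with additional value $\max\{1-D(S),0\}$. The expected value added is at most
$$\sum_S\big(\pi(S)-x'(S)+\epsilon\pi(S)\big)\le\sum_S|S|\big(\pi(S)-x'(S)\big)+\epsilon n=n-\sum|g|x'_g+\epsilon n.$$
Apply (K), and remove repeated points from the resulting bins. ∎

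THEOREM 1. *Fix a convex polygon or circle $G$, a finite set $W$ of weight vectors, and $\epsilon>0$. There is a randomized polynomial-time algorithm that packs any points with weights in $W$ into bins of capacity 1, using at most $(1+\epsilon)M$ bins in expectation.*

*Proof.* It remains to fix the constants. For any $\eta$ define $\theta_1=1$ and, for $1\le i\le L$,
$$B_i=B(\eta,\theta_i),\qquad \theta_{i+1}=\min\{\theta_i/2,\ \epsilon/B_i,\ \alpha(B_i)/(3K)\}.$$
Put $\eta_1=1$. Let $\eta_{j+1}$ be the smaller of $\eta_j$ and the number $\theta_{L+1}$ belonging to $\eta_j$. Let $\ell$ be the largest $B_i$ encountered. None of these numbers depends on the input.

In step (iii), use the sequence $\theta_i$ belonging to the $\eta$ selected in step (ii). Lemmas 4 and 5 then apply and give $M+O(\epsilon n)=(1+O(\epsilon))M$ bins, where the hidden constant depends only on $K$. Rescale $\epsilon$. ∎

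## 3. GENERALIZATION TO ARBITRARY WEIGHT VECTORS

A bin may now contain many light points. Gluing them together beforehand would restrict the figures that can cover them, so we replace them by a random sample instead.

LEMMA 6. *The unions of at most $m$ translates of $G$ have Vapnik–Chervonenkis dimension at most $4m$.*

*Proof.* Suppose such unions shatter a finite set $A$. Only finitely many translates are involved. We may enlarge $G$ slightly to a strictly convex figure without changing their intersections with $A$. The translates are then pseudo-disks. By [15], $A$ has a 4-coloring in which none of them that contains two or more points is monochromatic. To cut out exactly the largest color class, a union needs one translate for each of its points. Hence $|A|/4\le m$. ∎

THEOREM 2. *Fix a convex polygon or circle $G$, a dimension $s$, and $\epsilon>0$. There is a randomized polynomial-time algorithm that packs any points with weights in $[0,1]^s$ into bins of capacity $1+\epsilon$, each lying in a translate of $G$. With high probability it uses at most $(1+\epsilon)M$ bins.*

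*Proof.* As in Section 1, we consider a single square of side $R$. We may assume that $M$ is known, since we can try all values and retain the best valid packing. Constant success probability suffices, since trials can be repeated.

The *mass* of a point is the largest component of its weight. The total mass is at most $sM$. The square is covered by a constant number $c_0$ of translates of $G$. Packing within each of these by mass shows that
$$\text{points of total mass } m \text{ can be packed into at most } 2m+c_0 \text{ bins}. \tag{4}$$
Let $\delta$ be the reciprocal of a large integer. Hidden constants below depend only on $s$.

*The case $M<c_0/\delta$.* Only constantly many points have mass at least $\epsilon/(sM)$. The translates of $G$ cut out polynomially many subsets of the input, and these can be listed. Guess the $M$ subsets used by an optimal packing, and guess the bins of the points just mentioned. Assign the other points by a linear program with $sM$ capacity constraints. A basic solution splits at most $sM$ points. Put each of these into a bin that holds part of it. The overflow is at most $\epsilon$.

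*Rounding the weights.* Now suppose $c_0\le\delta M$. Call a point *large* if its mass is at least $\delta$, and round its components down to multiples of $\delta^2$. Write the weight of any other point as its mass times a *direction* $q$, and round the components of $q$ down to multiples of $\delta$. A bin with rounded load at most $1+\delta$ has rounded mass at most $2s$. Undoing the rounding therefore adds at most $4s\delta$ to each component.

Let $J$ be the number of possible directions, and put $\delta'=\delta/J$. Directions with total mass less than $\delta'M$ are disposed of by (4), at a cost of $O(\delta M)$ bins.

*Sampling.* For each remaining direction $q$, let $\mu$ be the distribution of its mass over the plane, with total $\|\mu\|$. Replace its points by $\lfloor\|\mu\|/\gamma\rfloor$ *tokens* of weight $\gamma q$, placed independently according to $\mu/\|\mu\|$. Let $\tilde\mu$ be the mass distribution of the tokens.

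In a set system of dimension $d$, a sample of size $O((d+\log(1/\kappa))/\lambda^2)$ estimates all probabilities to within $\lambda$, except with probability $\kappa$ [16]. We have $\delta'M\le\|\mu\|\le sM$. By Lemma 6, a sufficiently small constant $\gamma\le\delta'/2$ thus ensures, with probability at least $1/2$, that in every direction
$$|\mu(V)-\tilde\mu(V)|\le\delta'M\quad\text{for all unions } V \text{ of at most } 2M \text{ translates}. \tag{5}$$

Suppose that at most $2M$ translates $G_j$ are given, with allowances $m_j$ for the direction $q$. By the max-flow min-cut theorem, the amount of $\mu$ that can be assigned to them fractionally is
$$\min_{Y}\Big[\sum_{j\notin Y}m_j+\mu\Big(\bigcup_{j\in Y}G_j\Big)\Big]. \tag{6}$$
By (5), this changes by at most $\delta'M$ when $\mu$ is replaced by $\tilde\mu$.

*Packing the tokens.* Take an optimal packing. Let the allowances be the masses actually present in its bins, rounded up to multiples of $\gamma$. This adds at most $J\gamma\le\delta$ to each load. By (6) and the integrality of flows, the allowances accommodate all tokens except for mass $\delta M$. By (4), the large points and the tokens fit in $(1+O(\delta))M$ bins of capacity $1+\delta$.

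Their weights come from a fixed finite set. After scaling by $1+\delta$, Theorem 1 finds, with constant probability, such a packing with $M'\le(1+O(\delta))M\le2M$ bins.

*Restoring the points.* Use the token masses in these $M'$ bins as allowances. By (6), the original light points can be assigned fractionally, except for mass $2\delta M$. Pass to a basic solution subject to the $sM'$ capacity constraints and this bound on the unassigned mass. At most $sM'+1$ points are split, and each has mass less than $\delta$. By (4), the split and unassigned points need $O(\delta M)$ further bins. Choosing $\delta$ small completes the proof. ∎

## 4. THE QUARTER-CIRCLE

In this section $s=1$ and
$$G=\{(x,y):\ |x|\le y,\ x^2+y^2\le1\}.$$
The corner of $G$ faces its arc. The corner can test whether points in a row have the same abscissa. The arc can enforce any increasing matching between two rows, using displacements too small for the corner to detect. We therefore start from a hard problem built from increasing matchings.

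DEFINITION. *A monotone system of width $C$ consists of linearly ordered Boolean variables and at most $C$ lists of constraints. A constraint is an arbitrary predicate on a tuple of variables. Within a list, all tuples have the same length, at most $C$, and the variable in each position increases strictly along the list.*

LEMMA 7. *There are constants $C$ and $\gamma>0$ for which it is $NP$-hard to distinguish satisfiable monotone systems of width $C$ on $m$ variables from those in which every assignment violates at least $\gamma m$ constraints.*

We need this lemma only as a tool. It is proved in the appendix.

THEOREM 3. *Let $G$ be the quarter-circle. There are $\epsilon_0>0$ and a finite set $W$ of scalar weights for which no polynomial-time algorithm always finds at most $(1+\epsilon_0)M$ bins of capacity $1+\epsilon_0$, unless $P=NP$. No randomized one does so unless $NP=RP$. This holds even when the points lie in a square of side 3.*

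*Proof.* Take a system from Lemma 7. Its variables, numbered in order, are the *lower sites*. Its constraints, numbered list by list, are the *upper sites*. Let $n=Cm$, a bound on the number of sites on each side. Each occurrence of a variable in a constraint is an *edge*. The edges form $d\le C^2$ increasing matchings, one for each list and position.

Identify the edges at a site with the numbers $t$ of their matchings. A set of edges at a site is *admissible* in the following cases. At a variable, it must consist of all the edges or none. At a constraint, it must be the set of zero positions of a satisfying tuple.

*Positions.* Put $\xi=1/(100n^2)$. Lower site $i$ has a *site point* at $(\xi i,0)$, and upper site $k$ has one at $(\xi k,1)$.

Fix a matching. Let $\psi$ be the increasing piecewise linear function whose graph joins $(0,0)$ and the successive edges $(i,k)$ of the matching. Put
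$$f(i)=2\int_0^i\psi,\qquad g(k)=2\int_0^k\psi^{-1}.$$
For sites $i$ and $k$ covered by the matching, these are integers in $[0,2n^2]$. By Young's inequality, $f(i)+g(k)-2ik$ is 0 when $(i,k)$ is an edge of the matching, and at least 1 otherwise. Give these sites the *edge points*
$$a_i=\Big(\xi i,\ \tfrac12\xi^2\big(i^2-f(i)\big)\Big),\qquad b_k=\Big(\xi k,\ 1+\tfrac12\xi^2\big(g(k)-k^2-\tfrac12\big)\Big).$$
Do this for every matching. All heights are within $\xi/50$ of 0 or 1. We make two claims.

(A) *Edge points $a_i$ and $b_k$ of the same matching lie in a common translate of $G$ exactly when they belong to the same edge. The translate can then be chosen to contain $(0,1/2)$.*

Let $1+\Delta$ be the difference of their heights, so that $\Delta^2<\xi^2/2$. Then
$$|b_k-a_i|^2-1=\xi^2\big(f(i)+g(k)-2ik-\tfrac12\big)+\Delta^2.$$
Thus $|b_k-a_i|\le1$ exactly for edges, and in that case $G+a_i$ serves. Conversely, suppose both points lie in $G+c$. The vectors $b_k-a_i$ and $a_i-c$ lie in the right-angled cone $|x|\le y$, so their inner product is nonnegative. Hence $|b_k-a_i|\le|b_k-c|\le1$.

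(B) *A set of lower points lies in a common translate with $(0,1-\xi/4)$ exactly when all its points belong to one site. The same holds for upper points and $(0,2-\xi/4)$.*

If a translate contains $(0,1-\xi/4)$, its corner has height at least $-\xi/4$. Its lower points are then within horizontal distance $\xi/4+\xi/50<\xi/2$ of the corner, so they belong to one site. Conversely, the translate with corner $(\xi i,-\xi/8)$ serves site $i$, because $\xi^2i^2+(1-\xi/8)^2\le1$. The upper case is identical.

*Weights.* The *type* of an edge point consists of its side and the number of its matching. The type of a site point consists of its side and its family of admissible sets. Number the types $1,\dots,T$, where $T$ is a constant.

A *crossing pattern* consists of the two edge types of one matching. A *site pattern* consists of a site type together with the edge types, on the same side, of one of its admissible sets. There are constantly many patterns, each with at most $K=d+1$ members.

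Give type $j$ the integer weight $Z+(K+1)^j$, where $Z=(K+1)^{T+1}$. A multiset of types that weighs the same as a pattern must equal that pattern. Indeed, $Z$ forces the cardinalities to agree, and the digits in base $K+1$ then determine the types. Let the capacity be $D=4KZ+1$. Dividing by $D$ will give unit capacity.

A *tag* for a pattern is a point whose weight is $D$ minus the weight of the pattern. This exceeds $D/2$. Tags of crossing patterns are placed at $(0,1/2)$. Tags of lower and upper site patterns are placed at the two points named in (B).

We form one instance for every choice of the numbers of tags such that the total number $N$ of tags is at most the number of other points, and the total weight of all points is exactly $ND$. There are polynomially many instances, and $N=O(m)$ in each.

*Completeness.* Suppose the system has a satisfying assignment, and give each edge the value of its variable. Group each site point with the edge points of value 0 at that site. Group together the two points of each edge of value 1. Every group forms a pattern. In the instance with the corresponding numbers of tags, (A) and (B) give $M=N$.

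*Soundness.* Suppose one of the instances is packed into at most $(1+\epsilon_0)N$ bins of capacity $(1+\epsilon_0)D$, where $\epsilon_0<1/D$. Since the weights are integers, no bin holds more than $D$. The tags occupy $N$ distinct bins, and the other bins hold total weight at most $\epsilon_0ND$. Hence at most $\epsilon_0ND$ bins with a tag are not exactly full. All but $O(\epsilon_0m)$ points therefore lie in *perfect* bins, consisting of a tag and its pattern.

Call a site *good* if all its points lie in perfect bins. By (B), the site point of a good site is packed with an admissible set of its own edge points. Its other edge points cannot lie in site patterns, because each site has only one site point. By (A), each of them is packed with the other point of its edge. Thus an edge between good sites is in the admissible set at one end exactly when it is so at the other.

Give a good variable the value 1 if its admissible set is empty, and 0 otherwise. Set the other variables arbitrarily. Every good constraint whose variables are good is satisfied. Degrees are bounded, so only $O(\epsilon_0m)$ constraints are violated. For small $\epsilon_0$ this is less than $\gamma m$.

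Running the supposed algorithm on all the instances would therefore distinguish the two cases of Lemma 7. ∎

## 5. CONCLUDING REMARKS

For polygons and circles, allocating points to figures causes no loss in the approximation ratio once an arbitrarily small capacity slack is granted. For the quarter-circle it does, unless $NP=RP$. It would be interesting to know whether a corner facing a curved arc is the only obstruction among figures bounded by finitely many segments and circular arcs. To obtain a scheme for a further figure of this kind, it suffices to prove Lemma 1 for it.

The exponent in our running time grows extremely fast as $\epsilon$ decreases, and the algorithms are not practical. Finding an efficient scheme, even for squares, remains open.

## APPENDIX

**The algorithm for (K).** This is Spencer's branching argument [18]. Shrink sets, splitting their values if necessary, until every vertex is covered exactly once. During the time $0\le u\le1-\epsilon$, offer each set $g$ at the Poisson rate $t_g(1-u)^{-|g|}$. Accept it if all its vertices are still uncovered.

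The total rate at a vertex is at most $\epsilon^{-K}$. Tracing back the offers that can influence a given vertex or offer therefore gives a branching process of bounded expected size. The probability that it meets some vertex twice tends to 0 with $\beta$. In the branching process, the probability $q_v(u)$ that $v$ is uncovered satisfies
$$q_v'=-\sum_{g\ni v}t_g(1-u)^{-|g|}\prod_{z\in g}q_z,\qquad q_v(0)=1.$$
The solution is $q_v=1-u$. Hence, as $\beta\to0$, the set $g$ is accepted with probability $(1-\epsilon+o(1))t_g$, and a vertex stays uncovered with probability $\epsilon+o(1)$. Cover the remaining vertices one at a time.

**LEMMA 7.**

*Proof.* We combine monotone expanders with the low-degree extensions and proof composition familiar from [1]. The use of lexicographic products to preserve monotonicity follows Dvir and Wigderson [9]. Write $[k]=\{1,\dots,k\}$. All products are ordered lexicographically, and separate families of variables are placed one after another.

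*Ties.* Bourgain and Yehudayoff [5] construct, in polynomial time, a graph on $[k]$ that is a union of $O(1)$ strictly increasing partial maps, in which every set $A$ with $|A|\le k/2$ has $\Omega(|A|)$ edges leaving it. (For small $k$ a path serves.) To *tie* a product family of variables along one coordinate, impose equalities along this graph for all values of the other coordinates. This adds $O(1)$ lists. If $u$ of the equalities fail, changing $O(u)$ values makes the assignment independent of that coordinate.

*Testers.* A *tester* of size $kY$ for a nonempty relation $\mathcal R\subseteq\{0,1\}^k$ is a monotone system of width $O(1)$ on $O(kY)$ variables. Among its variables are *ports* $(i,y)\in[k]\times[Y]$, in lexicographic order. We require two properties.

(a) For each $w\in\mathcal R$, the assignment $(i,y)\mapsto w_i$ extends to a satisfying one.

(b) If an assignment violates $u$ constraints, its ports differ in $O(u)$ places from those prescribed by some $w\in\mathcal R$.

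Given labels $\lambda:[k]\to[k]$, a *router* is a tester for the relation "$w_j=w_{j'}$ whenever $\lambda(j)=\lambda(j')$." We shall construct routers of polynomial size. The next two steps are used only a fixed number of times, so all hidden constants are absolute. Each construction takes time polynomial in its size.

*Step 1. If routers of size at most $F(k)$ exist, with $F$ nondecreasing, then a relation decided by a circuit of size $c\ge k$ has a tester of size at most $F(c^{O(1)})$.*

Dinur's assignment tester [8] gives $\nu=c^{O(1)}$ Boolean constraints of one constant arity, on the inputs and some auxiliary variables. Every accepted input extends to a satisfying assignment. An assignment whose input is at relative distance $\delta$ from the relation violates $\Omega(\delta\nu)$ constraints. By repeating the constraints, assume that $k$ divides $\nu$.

List $\nu/k$ copies of each input, in order. Follow them by the occurrences of variables in the constraints, one constraint after another. Label each entry with its variable, and take a router for these labels. For each $y\in[Y]$, impose every constraint on the ports of its own occurrences. These constraints form one monotone list. The new ports are the router ports belonging to the initial $\nu$ entries.

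Property (a) is clear. If $u$ constraints fail, the router supplies a consistent assignment differing from its ports in $O(u)$ places. This assignment violates $O(u/Y)$ of the $\nu$ constraints. Its input is therefore at relative distance $O(u/(\nu Y))$ from the relation, which gives (b).

*Step 2. Routers from one small tester.* Let $p$ be a prime and $1\le d\le p/2$. Let $z_1,\dots,z_k\in\{0,\dots,p-1\}^r$ be vectors at which any prescribed 0–1 values are taken by some homogeneous polynomial of degree $d$ over $\mathbb F_p$ (the zero polynomial is allowed). Encode the elements of $\mathbb F_p$ by a Hadamard code, of length $q\le2p$ and relative distance $1/2$.

Define $\mathcal R_0\subseteq\{0,1\}^{2pq}$ as follows. The first half of a word repeats one bit $b$. The second half encodes the values, at $t=0,\dots,p-1$, of a polynomial in $t$ of degree at most $d$ whose coefficient of $t^d$ is $b$. Words with different bits $b$ differ in at least $pq/4$ places of the second half. For a place $i$ in that half, let $t(i)$ be its value of $t$.

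Suppose $\mathcal R_0$ has a tester of size $2pqY$. Put $X=[rp^2]^r$ and $X'=[(r+1)p^2]^r$, so that $|X'|\le3|X|$. For labels $\lambda$, build the following system.

1. Take a copy of the tester for each $j\in[k]$ and $x\in X$. Name its variables $(j,v,x)$, where $v$ runs over the variables of the tester.
2. Add table variables $[j,i,y,x']$, for second-half ports $(i,y)$ and $x'\in X'$. Tie them along $j$.
3. Equate each second-half port $(j,(i,y),x)$ with $[j,i,y,x+t(i)z_{\lambda(j)}]$.
4. Tie the first-half ports along $x$. They are the ports of the router, and those with first index $j$ represent $w_j$.

Translation preserves lexicographic order, so the width is $O(1)$. There are $kpqY|X|$ ports, and the number of variables is of the same order.

For (a), choose a homogeneous $P$ with $P(z_{\lambda(j)})=w_j$. Fill the table at $x'$ with the encoding of $P(x'\bmod p)$. The polynomial $P(x+tz_{\lambda(j)})$ has $w_j$ as its coefficient of $t^d$. Every copy of the tester can therefore be satisfied.

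For (b), suppose $u$ constraints fail. Except in $O(u)$ places, the table agrees with a function $T(i,y,x')$ that does not depend on $j$. Each copy $(j,x)$ of the tester supplies a word of $\mathcal R_0$, with bit $b(j,x)$, and these words differ from the ports in $O(u)$ places in all. Repeat their entries $Y$ times. Their second halves then have total distance $O(u)$ from the strings $T^{\lambda(j),x}$, where for a label $l$
$$T^{l,x}(i,y)=T(i,y,x+t(i)z_l).$$

Let $b^*(l,x)$ be the bit of a word of $\mathcal R_0$ whose repeated second half is nearest to $T^{l,x}$. If $b(j,x)\ne b^*(\lambda(j),x)$, the copy $(j,x)$ contributes at least $pqY/8$ to the total distance. Hence the first-half ports differ from $b^*(\lambda(j),x)$ in $O(u)$ places.

By the last tie, these ports also differ in $O(u)$ places from a function $H(j,i,y)$ that does not depend on $x$. For each label $l$, choose $x_l$ to minimize the number of triples $(j,i,y)$ with $\lambda(j)=l$ and $H(j,i,y)\ne b^*(l,x_l)$. By averaging, $w_j=b^*(\lambda(j),x_{\lambda(j)})$ satisfies (b).

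*Step 3. Recursion.* First take $p=2$, $d=1$, $r=k$, and unit vectors $z_l$. Then $\mathcal R_0$ has constant length and is tested by a single constraint. Step 2 gives routers of size $F_0(k)=k^{O(k)}$.

Next, for large $k$, put $h=\lceil\log_2k\rceil$, $r=1+\lceil\log k/\log h\rceil$ and $d=(h-1)(r-1)$. Choose a prime $p$ between $2d$ and $4d$, and distinct vectors $z_l$ in $\{1\}\times\{0,\dots,h-1\}^{r-1}$. Interpolation followed by homogenization provides the polynomials required in Step 2. Here $|X|=k^{O(1)}$, and $\mathcal R_0$ has a circuit of size $(\log k)^{O(1)}$. Steps 1 and 2 therefore turn routers of size $F_a$ into routers of size
$$F_{a+1}(k)=k^{O(1)}F_a\big((\log k)^{O(1)}\big).$$
Thus $F_1(k)=2^{(\log k)^{O(1)}}$ and $F_2(k)=k^{O(1)}$.

*Conclusion.* By [1], it is $NP$-hard to distinguish a satisfiable 3-CNF formula with $\nu$ clauses from one in which every assignment violates $\Omega(\nu)$ clauses. List the occurrences of its variables, take a router of polynomial size for them, and impose the clauses for each $y\in[Y]$ as in Step 1. The resulting monotone system has $O(\nu Y)$ variables. In the first case it is satisfiable. An assignment violating $u$ of its constraints yields one violating $O(u/Y)$ clauses, so in the second case $u=\Omega(\nu Y)$. ∎
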